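# Prediction of Morphic Words with a Single Multihead Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor reads an infinite word and guesses each symbol before seeing it. It masters the word if only finitely many guesses are wrong. Smith showed that a one-way multihead finite automaton with sensing heads can master all multilinear words, which are the morphic words of at most quadratic growth, and he proposed general morphic words as a further target. We prove that a single such automaton masters every morphic word over its alphabet. This includes all fixed points of morphisms and all automatic sequences in all bases. The number of heads is an absolute constant. The proof rests on two properties of morphic words: their fastest growing parts can be copied from the past by a fixed number of one-way heads, and their aperiodic parts allow the position of one head to serve as a stack.

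## 1 Introduction

Suppose that an observer with fixed hardware watches a stream of symbols produced by an unknown law. The law has a finite description, but that description may be far larger than the observer. For which kinds of law can the observer eventually stop making mistakes?

Smith [14] posed this question for observers which are automata. His strongest observer has finitely many states and several heads, which move forward over the stream and can sense when they meet. He showed that it can learn laws under which fixed strings are repeated a linearly growing number of times. The natural next family of laws is iterated substitution. It produces the morphic words, among them the Thue–Morse word, the Fibonacci word, and the characteristic word of the cubes.

A Turing machine can learn a morphic word by trying the morphisms one after another. Smith's automaton faces two obstacles. It cannot write or move a head backward, so it has no obvious place to keep a path in a derivation tree. Moreover, an automaton with $k$ heads makes at most $kn$ head moves before it must guess the $n$th symbol. Its budget per symbol is therefore fixed in advance, while the morphism and its hidden alphabet may be arbitrarily large. We show that both obstacles can be overcome.

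### 1.1 Our contributions

Our main result, Theorem 3, is that **for each alphabet, one sensing multi-DFA predictor masters all morphic words**. This settles, for sensing automata, the problem of predicting morphic words raised in the conclusion of [14]. We make no assumption of primitivity, uniformity or recurrence, and the coding need not be injective. It also follows that the prefixes of any morphic word are recognized by a one-way sensing automaton whose number of heads does not depend on the word. Table 1 compares our results with earlier ones.

| class of words | one sensing multi-DFA masters the class |
|---|---|
| ultimately periodic (growth $O(n)$) | [14] |
| multilinear (growth $O(n^2)$) | [14] |
| morphic with polynomial growth of any degree | Theorems 1 and 2 |
| all morphic words | Theorem 3 |

**Table 1:** Prediction of classes of morphic words.

We first reduce prediction to generation. It suffices to generate each morphic word by a program which may copy from its own output through ten one-way readers, and which executes $o(n)$ instructions to emit $n$ symbols. For polynomial growth, copying does all the work. For exponential growth, copying shrinks the derivation tree to at most $n^{1-\delta}$ nodes, where $\delta>0$ depends on the word. We traverse the remaining tree in sublinear time by storing the recursion stack in the position of a reader inside an aperiodic part of the earlier output.

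### 1.2 Related work

The closest work is Smith's. The model, and the use of the distance between sensing heads as a counter, come from [14]. In [13] he shows that each multilinear word is determined by a multihead automaton. In [15] he identifies the ultimately periodic and multilinear words with the first two levels of polynomial growth.

Kosoy [11] gives time and space efficient predictors for highly repetitive sequences, including automatic and morphic ones. These use writable memory, and their mistake bounds grow with the length of the input. Multihead finite-state gamblers [4] use a similar machine, but are judged by the growth of their capital. Limits on copying with one-way heads go back to Yao and Rivest [16].

We use several known ideas. Trying hypotheses in turn under a resource bound is classical in inductive inference [10, 3], and the simulation of small tapes by counters is in [9]. Our Lemma 3 adapts the method of matching a fixed fraction of what remains at each scale, familiar from the theory of loosely Bernoulli systems [12]. Best and Peres [2] prove that two factors of length $n$ of a primitive substitution have a common subsequence of length $n-o(n)$. We need to cover every symbol, and to allow nonprimitive morphisms. Our Lemma 5 relies on Durand's theory of return words [6, 7].

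### 1.3 Outline of paper

Section 2 fixes notation. Section 3 reduces prediction to generation by programs. Section 4 treats polynomial growth, and Section 5 proves the main theorem. Section 6 lists some questions. Two combinatorial lemmas from Section 5 are proved in Appendices A and B.

## 2 Preliminaries

### 2.1 Words

Finite words are called **strings**. A **factor** is a contiguous part of a word. We write $u\preceq v$ if $u$ is a subsequence of $v$, not necessarily contiguous. We say that $u$ is **$k$-covered** by $v$ if the positions of $u$ can be split into $k$ classes, each spelling a subsequence of $v$. Both relations are preserved by concatenation and by morphisms.

A string $x$ has **period** $P$ if $x[i]=x[i+P]$ whenever both sides are defined. An infinite word is **aperiodic** if it is not ultimately periodic. It is **uniformly recurrent** if each of its factors occurs in all of its sufficiently long factors. A **transducer** is a deterministic finite automaton which outputs a possibly empty string on each transition.

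An infinite word is **morphic** if it has the form
$$\alpha=\tau\big(c\,x\,\varphi(x)\,\varphi^2(x)\cdots\big),$$
where $\varphi$ is a morphism with $\varphi(c)=cx$ and $\tau$ is a letter-to-letter coding. We may take $\varphi$ nonerasing [1, Theorem 7.5.1], and we may replace it by any of its powers. Some power of its Boolean incidence matrix is idempotent, so we may assume:

- **(N1)** For each letter $b$, the strings $\varphi^n(b)$ with $n\ge1$ all contain the same letters.

Say that $b$ **reaches** $b'$ if $b'$ occurs in $\varphi(b)$. This relation is transitive. The letter $b'$ is **below** $b$ if $b$ reaches $b'$ but not conversely. A letter is **recursive** if it reaches itself. A **component** is a maximal set $C$ of recursive letters which reach one another.

The incidence matrix restricted to $C$ is positive, and we call its Perron eigenvalue the **rate** of $C$. A Perron eigenvector gives a **weight** $\pi$, positive on $C$, zero on other letters, and additive on strings. On strings of letters reached from $C$, applying $\varphi$ multiplies the weight by the rate. A component of rate 1 is a single letter occurring once in its own image. Let $\Lambda$ be the largest rate. The growth is **polynomial** if $\Lambda=1$.

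Passing to a further power, we may assume:

- **(N2)** If $C$ has rate greater than 1 and $b\in C$, then $\varphi(b)$ contains each letter of $C$ at least twice.
- **(N3)** For each component $C$, the maps sending $b\in C$ to the first and to the last letter of $C$ in $\varphi(b)$ are idempotent.
- **(N4)** If $\Lambda=1$, then for large $i$ each $|\varphi^i(b)|$ is a polynomial in $i$ with integer coefficients.

For (N4), the incidence matrix has only the eigenvalues 0 and 1. The lengths are thus eventually integer-valued polynomials, and a suitable power clears their denominators.

Put $\psi_i=\tau\circ\varphi^i$ and $w=\varphi(x)$. Then
$$\alpha=\tau(cx)\,\psi_0(w)\,\psi_1(w)\,\psi_2(w)\cdots.$$
By (N1), the set of letters of $w$ is closed under $\varphi$. From now on we consider only these letters, which does not change $\Lambda$. For all letters $b$ and all $i\le j$,
$$|\psi_i(b)|\le|\psi_j(w)|,\qquad |\psi_j(w)|=\Omega(\Lambda^j),\qquad |\psi_j(w)|\le (j+2)^{O(1)}\Lambda^j. \tag{1}$$

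Cut a word after each occurrence of a nonempty string $v$. The strings between consecutive cuts are its **$v$-pieces**. If $z$ is uniformly recurrent and $v$ is a prefix of $z$, there are finitely many distinct pieces, and none is a prefix of another. Numbering them in order of first appearance gives the **derived word** $D_v(z)$. We have $z=v\,\sigma(D_v(z))$, where $\sigma$ sends each number to its piece. This is Durand's derived sequence: his return word $r$ corresponds to the piece $y$ with $rv=vy$.

We use the following results.

- **(F1)** An infinite image of a morphic word under a transducer is morphic ([5]; [1, Theorem 7.9.1]).
- **(F2)** Derived words are uniformly recurrent, and $D_{v'}(D_v(z))=D_{v\sigma(v')}(z)$ [6, Section 2.3].
- **(F3)** A uniformly recurrent morphic word has finitely many derived words, and is a coding of a fixed point of a primitive morphism [7, Theorems 2 and 3]. If it is aperiodic, then it has $O(n)$ factors of length $n$ [8], and for some $Q$ it contains no $Q$th power of a nonempty string [6, Theorem 17].

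### 2.2 Predictors

A **sensing multi-DFA predictor** [14] has finitely many states and finitely many read-only heads. The heads start on a marker placed before the input $\alpha$. A transition depends on the state, the symbols under the heads, and which heads coincide. It changes the state, moves some heads one step right, and names a symbol.

The **guess** for position $n$ is the symbol named by the first transition which brings a head to position $n$. The predictor **masters** $\alpha$ if it makes a guess for every position and all but finitely many of these guesses are correct.

## 3 Prediction of words generated by programs

### 3.1 Programs

A **program** is a finite flowchart with no input, equipped with $c_0$ counters and ten **readers**. Each reader moves from left to right over the output emitted so far. The number $c_0$ is an absolute constant: we describe finitely many routines below, each with a fixed number of counters, and $c_0$ is their total. The flowchart may be arbitrarily large.

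A **simple instruction** increments, decrements or tests a counter, emits a symbol, or lets a reader read its next symbol and branch on it. There are also four **bulk instructions**.

- *Multiply* replaces a positive counter by its product with another positive counter.
- *Skip* advances a reader by $X$ symbols and clears the counter $X$.
- *Copy* does the same, but emits each symbol as it is read.
- *Catch up* advances a reader to the end of the output.

Reading beyond the end of the output is illegal. The **volume** of a multiplication is its result.

A program emitting an infinite word is **economical** if the following bounds hold whenever the output has length $n$: the number of instructions begun is $o(n)$, and the multiplications begun have total volume at most $40n+O(1)$. Unless we say otherwise, implied constants may depend on the word being emitted.

**Theorem 1.** *For each alphabet $A$, there is a sensing multi-DFA predictor which masters all words over $A$ emitted by economical programs. Its number of heads does not depend on $A$.*

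*Proof.* We first build an interpreter $U$. It is a fixed flowchart of simple instructions, with ten readers and an absolute number of counters, and it receives the code $e$ of a program in a counter. It stores the simulated counters, the number of the current instruction, and the distance from each reader to the end of the output. It halts on a malformed code or an illegal instruction.

Fetching an instruction takes time bounded in terms of $e$. A multiplication takes time proportional to its volume. The other bulk instructions take constant time per symbol read, and the readers read at most $10n$ symbols in all. For an economical program, the total fetching time is $o(n)$. Hence there is a constant $K$, **independent of $e$**, with the following property: if $e$ is economical, then for some $t$, and all $n$, the interpreter emits its $n$th symbol within $Kn+t$ steps.

Next we describe a predictor which has counters as well as twelve heads. It has one head for each reader, a *leader*, and an *archivist*. It runs a trial for each pair $(e,t)$ in turn.

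Before a trial, all twelve heads are brought to the leader's position $m$. On its way, the archivist appends the symbols it passes to an integer which encodes $\alpha[1..m]$. The leader and each reader receive private copies of this integer. During the trial, each takes its symbols from its copy until the copy is exhausted, and from the tape thereafter. Thus each of them sees $\alpha$ from the beginning.

The trial runs $U$ on $e$ from its initial configuration. When $U$ emits a symbol, the leader takes its next symbol, guessing the emitted one if it has to move. The trial ends if the two symbols differ, if $U$ halts, or if $U$ has taken more than $K(n+1)+t$ steps while emitting only $n$ symbols. One counter suffices to check this last condition.

Suppose that $\alpha$ has an economical program. Then some pair $(e,t)$ never fails, so some trial never ends. In that trial, $U$ emits all of $\alpha$, and the private copies cause only finitely much work. Hence the number of counter operations made before the leader moves to position $n$ is at most $K'n+O(1)$, where $K'$ is independent of $\alpha$, $e$ and $t$.

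Finally, replace each counter by two heads. One advances once per $2K'$ increments, and the other once per $2K'$ decrements, with the two remainders kept in the finite control. The counter is zero exactly when the heads coincide and the remainders agree. These heads may run ahead at first, making arbitrary guesses. However, when the leader moves to position $n$, they are at positions at most $n/2+O(1)$. The remaining heads never pass the leader. So for all large $n$, the leader reaches position $n$ first, and its guess is correct. □

### 3.2 Loading lengths and copying

A program can simulate a Turing machine by storing the two halves of its tape in counters [9]. A halting computation on $S$ bits of tape then takes $2^{O(S)}$ simple instructions and a fixed number of counters. The tape may be kept from one computation to the next.

To **load** a number is to place it in a counter.

**Lemma 1.** *Let $\ell(i)$ be a fixed nonnegative integer combination of the entries of $M^i$, where $M$ is a nonnegative integer matrix. Given $i$, a program can load $\ell(i)$ with $2^{O(\log^2(i+2))}$ instructions and volume at most $3\ell(i)$. If $\Lambda=1$, $\ell(i)=|\psi_i(b)|$ and $i$ is large, then $O(1)$ instructions suffice, with the same bound on the volume.*

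*Proof.* The entries of $M^i$ have $O(i+1)$ bits. They are obtained from the entries of $M^{\lfloor i/2\rfloor}$ by a bounded number of sums and products. The schoolbook algorithms compute any one bit of a sum or product in space $O(\log(i+2))$, if the bits of the operands are recomputed on demand. The recursion has logarithmic depth, so any bit of $\ell(i)$ is computable in space $O(\log^2(i+2))$. Now build $\ell(i)$ from its leading bit by doubling and adding. The doublings have total volume at most $2\ell(i)$.

For the last claim, use (N4) and Horner's rule. For large $i$ all intermediate values are positive, and the products sum to at most $(1+o(1))\ell(i)$. □

Our programs will multiply only while loading, with volume at most three times the loaded number $\ell$. Each such $\ell$ will be at most the current output length, and before the next such load a reader will skip or copy $\ell-O(1)$ symbols. The total volume is therefore at most $33n$ plus a constant times the number of instructions. **To prove our programs economical, it is thus enough to count their instructions.**

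Call a string $q$ **renewable** if the following holds for some $t$. In the string $\varphi^t(q)\varphi^{t+1}(q)$, the positions of the second part can be split into four classes, and each class has a strictly increasing map sending each of its positions to an earlier position with the same letter.

Suppose that $q$ is renewable, that $\psi_{t+i}(q)$ has just been emitted, and that four readers stand at its beginning. Replace each letter $b$ in the definition by $\psi_i(b)$. We see that the readers can emit $\psi_{t+i+1}(q)$ using $O(1)$ skips and copies, each of some length $|\psi_i(b)|$. Before they begin, let four other readers catch up, so that these stand at the beginning of the new string. With the two teams alternating, eight readers emit
$$\psi_0(q)\,\psi_1(q)\,\psi_2(q)\cdots \tag{2}$$
using $O(1)$ loads, skips and copies per term. Finitely many initial terms are stored in the flowchart.

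## 4 Prediction of morphic words with polynomial growth

**Lemma 2.** *If $\Lambda=1$, then $\varphi^{t+1}(w)$ is 3-covered by $\varphi^t(w)$ for large $t$. In particular, $w$ is renewable.*

*Proof.* Write $u\sqsubseteq v$ if $\varphi^t(u)\preceq\varphi^t(v)$ for some $t$, and hence for all large $t$. This relation is transitive and compatible with concatenation, and $u\sqsubseteq v$ is equivalent to $\varphi(u)\sqsubseteq\varphi(v)$. We prove two statements for each letter $b$, assuming them for the letters below $b$.

1. There is a $K$ such that $\varphi^k(b)\sqsubseteq b^K$ for all $k\ge0$.
2. For large $t$, $\varphi^{t+1}(b)$ is 3-covered by $\varphi^t(b)$.

Suppose that $b$ is not recursive. Then $\varphi(b)=c_1\cdots c_r$ with every $c_i$ below $b$. Statement 2 follows by concatenation. Statement 1 follows from
$$\varphi^{k+1}(b)\sqsubseteq c_1^{K_1}\cdots c_r^{K_r}\preceq\varphi(b^{K_1+\dots+K_r}).$$

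Suppose that $b$ is recursive. Then $\varphi(b)=pbq$, with all letters of $pq$ below $b$. We have $\varphi^k(b)=p_kbq_k$, where $p_k=\varphi^{k-1}(p)\cdots\varphi(p)p$ and $q_k=q\varphi(q)\cdots\varphi^{k-1}(q)$.

Fix $k$. By (N1), $\varphi(p_k)$ uses only letters of $\varphi(p)$. By statement 1 for these letters, there is a single string $y$ over them such that $\varphi^n(p_k)\sqsubseteq y$ for all $n\ge1$. Take $n>|y|$. Each of the disjoint factors $\varphi^{n-1}(p),\dots,\varphi(p)$ of $\varphi^n(b)$ contains all letters of $y$, so $y\preceq\varphi^n(b)$. Hence $p_k\sqsubseteq b$. Symmetrically, $q_k\sqsubseteq b$.

This gives statement 1 with $K=3$, and the case $k=1$ gives statement 2. The lemma follows by concatenating over the letters of $w$. □

**Theorem 2.** *Every morphic word with polynomial growth is emitted by an economical program.*

*Proof.* If $|\psi_j(w)|\to\infty$, emit the initial string of $\alpha$ and then use (2) with $q=w$. By Lemmas 1 and 2, the first $j$ terms take $O(j)$ instructions, while their total length grows faster than $j$.

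Otherwise the nondecreasing lengths $|\psi_j(w)|$ are bounded, so $\alpha=yz^\omega$ for some strings $y,z$. Emit $y$, let a reader catch up, and emit $z$. Then, for $i=1,2,\dots$, load $i$ as the product $1\cdot i$ and copy $i$ symbols. This takes $O(\sqrt n)$ instructions for $n$ symbols. □

## 5 Prediction of all morphic words

We now assume $\Lambda>1$. Our program works in stages, and **stage $j$** emits $\psi_{j+1}(w)=\psi_j(\varphi(w))$. It loads lengths $|\psi_i(b)|$ only for $i\le j$, and by (1) these do not exceed the length already emitted. Again by (1), it suffices to perform stage $j$, for all large $j$, with
$$O(\Lambda_1^{\,j})\text{ instructions, for some }\Lambda_1<\Lambda. \tag{3}$$

### 5.1 Copying in the fastest components

The following lemma is proved in Appendix A.

**Lemma 3.** *Let $C$ be a component of rate $\Lambda$, with weight $m$. Let $u$ and $v$ be strings of letters reached from $C$, with $m(u)<m(v)$. Then $\varphi^t(u)$ is 2-covered by $\varphi^t(v)$ for large $t$.*

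**Lemma 4.** *With $C$ and $m$ as above, every string $q$ of letters reached from $C$ with $m(q)>0$ is renewable.*

*Proof.* Let $m_0$ be the largest weight of a letter. Choose $s$ so that $H=m(\varphi^s(q))/2$ exceeds $3m_0$. Write $\varphi^s(q)=Z_1Z_2$ and $\varphi^{s+1}(q)=Z_3\cdots Z_k$, where each $Z_i$ has weight at most $H+m_0$, and each except possibly $Z_k$ has weight at least $H-m_0$.

Then $m(Z_i)<m(Z_{i-2}Z_{i-1})$ for $i\ge3$. By Lemma 3, for large $t$ each $\varphi^t(Z_i)$ is 2-covered by $\varphi^t(Z_{i-2}Z_{i-1})$. For indices $i$ of the same parity, these sources are disjoint and occur in order. So two classes serve all odd $i$, and two more serve all even $i$. □

### 5.2 The reduced derivation tree

Call a letter $b$ **flat** if the strings $\psi_i(b)$, $i\ge0$, have a common period. A letter reached by a flat letter is flat. Call $a$ **special** if it is not flat and lies in a component of rate $\Lambda$. For special $a$, write $\varphi(a)=p_a\,a\,q_a$, displaying the first occurrence of $a$. By (N2), $q_a$ contains $a$, so $q_a$ is renewable.

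A **task** of **level** $i$ is a request to emit one of the following strings, where $b$ is any letter and $a$ is special:
$$\begin{aligned}
\mathrm{block}(b,i)&=\psi_i(b),\\
\mathrm{front}(a,i)&=\psi_{i-1}(p_a)\cdots\psi_0(p_a)\,\tau(a),\\
\mathrm{tail}(a,i)&=\psi_0(q_a)\cdots\psi_{i-1}(q_a).
\end{aligned}$$
Tails, blocks of flat letters, and tasks of level 0 are **closed**. All other tasks are **open**.

A closed task of level at most $j$ can be performed with eight readers and $2^{O(\log^2 j)}$ instructions. For a tail, use (2) and Lemma 1. For a flat block with period $P$, load its length, let a reader catch up, emit the first $P$ symbols, and copy the rest. Those first symbols, or the whole block if it is shorter, are found by applying $\varphi$ repeatedly and truncating to length $P$ each time.

A **round** rewrites a list of tasks without changing the string requested. It keeps the closed tasks and replaces the open ones as follows.

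- If $b$ is not special, $\mathrm{block}(b,i)$ becomes the blocks of level $i-1$ for the letters of $\varphi(b)$.
- The task $\mathrm{front}(a,i)$ becomes the blocks of level $i-1$ for the letters of $p_a$, followed by $\mathrm{front}(a,i-1)$.
- If $a$ is special, $\mathrm{block}(a,i)$ becomes the same list as $\mathrm{front}(a,i)$ does, followed by $\mathrm{tail}(a,i)$.

Until level 0 is reached, the letters of the open tasks evolve by a morphism $\chi$. It sends a special $a$ to $p_aa$ and any other nonflat $b$ to $\varphi(b)$, with flat letters deleted. Let $\rho$ be the maximum of 1 and the spectral radius of $\chi$.

The matrix of $\chi$ is block triangular with respect to the components of $\varphi$, and is entrywise at most the matrix of $\varphi$. On a special component with weight $m$, we have $m(\chi(a))<\Lambda m(a)$ for every $a$, so the corresponding diagonal block has spectral radius below $\Lambda$. Consequently,
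$$\rho<\Lambda,\quad\text{and if }\rho>1\text{, some nonflat component has rate }\mu\ge\rho. \tag{4}$$

Let $B(h)$ be the greatest length of a list obtained in $h$ rounds from one task of level at least $h$. This function is nondecreasing, and $B(h)\le(h+2)^{O(1)}\rho^h$.

For a starting level at most $j$, the length of such a list and its $k$th entry are computable in space $O(\log B(h)+\log j)$. Indeed, the list lengths for the finitely many kinds of task obey a fixed linear recurrence, with values at most $B(h)$. Using these lengths, one descends to the $k$th entry a round at a time.

To perform a task of level $i$ **directly** is to enumerate the closed tasks obtained from it after $i$ rounds and perform each of them. This takes
$$B(i)^{O(1)}\,2^{O(\log^2j)} \tag{5}$$
instructions. If $\rho=1$, this already gives (3). If $\rho>1$, the exponent in (5) is too large, and we need a cheaper way to remember our place in the tree.

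### 5.3 Rulers

The next lemma extracts a regular hierarchy from any nonflat component of rate greater than 1. It is proved in Appendix B.

**Lemma 5.** *Let $a$ be a nonflat letter in a component of rate $\mu>1$. There are a transducer $T$, a uniformly recurrent word $D$, a nonempty prefix $v$ of $D$, a primitive morphism $\sigma$ on the letters of $D$, and an integer $Q$ with the following properties.*

- *(a) For large $i$, $T(\psi_i(a))$ is a factor of $D$ of length $\Omega(\mu^i)$.*
- *(b) $D=v\sigma(D)$, and every occurrence of $v$ in $D$ ends at the end of a prefix $v\sigma(D[1..k])$ with $k\ge0$.*
- *(c) All the strings $\sigma(b)$ begin with the same letter $b_0$, and $\sigma(b)$ is not a prefix of $\sigma(c)$ when $b\ne c$.*
- *(d) $D$ contains no $Q$th power.*

Let $\theta>1$ be the Perron eigenvalue of $\sigma$, so that $|\sigma^n(b)|=\Theta(\theta^n)$ for every $b$. Iterating (b) gives
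$$D=v\,\sigma(v)\cdots\sigma^{n-1}(v)\,\sigma^n(D).$$
Call the factors $\sigma^n(b)$ of the final term **$n$-cells**, and call $b$ the **name** of the cell. An $(n+s)$-cell named $b$ consists of $n$-cells whose names spell $\sigma^s(b)$. By (b), whenever consecutive $n$-cells spell $v$, an $(n+1)$-cell begins immediately after them.

A **ruler** is a reader which passes an earlier occurrence of $\psi_i(a)$ through $T$, obtaining the letters of a factor of $D$ on demand. Running $T$ costs $O(1)$ instructions per symbol of $\alpha$ passed. We account for this cost separately.

**Lemma 6.** *From the beginning of an $n$-cell, a ruler can move to its end and learn its name. From an arbitrary position, it can move to the beginning of an $n$-cell. Each operation uses $O(\theta^n)$ letters of $D$ and $O(\theta^n)$ simple instructions.*

*Proof.* For $b\ne c$, let $g_n(b,c)$ be the length of the longest common prefix of $\sigma^n(b)$ and $\sigma^n(c)$. By (c), we can write $\sigma(b)=yb'\cdots$ and $\sigma(c)=yc'\cdots$ with $b'\neq c'$. By induction, $g_n(b,c)$ is smaller than both lengths, and
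$$g_0(b,c)=0,\qquad g_n(b,c)=|\sigma^{n-1}(y)|+g_{n-1}(b',c').$$
The two letters following the common prefix are found by iterating $(b,c)\mapsto(b',c')$ a total of $n$ times. Lemma 1 applies to the numbers $g_n(b,c)$ and $|\sigma^n(b)|$. If we perform its doublings by simple instructions, each of these numbers is computed in $O(\theta^n)$ instructions.

To read a cell, keep a set of candidate names, initially all letters. While at least two remain, choose candidates $b\ne c$ with $g_n(b,c)$ least. Advance until exactly $g_n(b,c)+1$ letters of the cell have been read. The last letter read excludes $b$ or $c$.

The true name is never excluded, so the chosen position lies within the cell. The chosen positions never decrease, so no backward move is needed. When one name remains, advance to the end of the cell using its known length.

For the second operation, read letters until $v$ has been seen. We are then at the beginning of a 1-cell. Read 1-cells until their names have spelled $v$, and continue upward in this way. By uniform recurrence, $O(1)$ cells of each order are read. □

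### 5.4 The main result

**Theorem 3.** *For each alphabet $A$, a single sensing multi-DFA predictor masters all morphic words over $A$. Its number of heads does not depend on $A$.*

*Proof.* By Theorems 1 and 2 and Section 5.2, it remains to establish (3) when $\rho>1$. Choose a letter $a$ in the component given by (4), and apply Lemma 5.

**Parameters.** Let $d$ be a large constant, to be fixed below. For stage $j$, put
$$h=\lfloor j/(d+1)\rfloor,\qquad i_0=j-dh,\qquad B=B(i_0).$$
Then $h\le i_0\le h+d$ and $B\le\rho^{\,j/(d+1)+o(j)}$.

The **children** of a task $x$ are the entries of the list obtained from it in $h$ rounds, numbered from 0. There are $n(x)\le B$ of them. A closed task is its own only child.

Let $s\ge1$ be least such that the string $Y=\sigma^{s-1}(b_0)$ has length at least $(Q+2)B$. Then $\theta^s=O(B)$, and by (c), $Y$ is a prefix of every $\sigma^s(b)$.

---

**Algorithm 1.** On entry, $0\le k<B$ and the ruler is at the beginning of an $rs$-cell. The procedure performs the task $x$, leaves the ruler at the end of that cell, and returns $k$. The value of $k$ is not saved during recursive calls.

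```
procedure VISIT(x, r, k)
 1: if r = 0 then
 2:     perform x (directly, if it is open)
 3:     read one 0-cell and return k
 4: read k cells of order (r-1)s
 5: k ← 0
 6: while k < n(x) do
 7:     k ← VISIT(child k of x, r-1, k) + 1
 8: read QB cells of order (r-1)s and recover the original k
 9: read to the end of the current rs-cell
10: return k
```

---

**Correctness.** We use induction on $r$. The case $r=0$ is clear. For $r\ge1$, each recursive call consumes exactly one $(r-1)s$-cell. Thus line 8 begins after $k+n(x)<2B$ such cells, where $k$ is the original argument. The names it reads form the factor of $Y$ of length $QB$ at offset $k+n(x)$.

This factor determines $k$. If two values $k_1<k_2<B$ gave the same factor, then $Y$ would have a factor of length greater than $QB$ with period $k_2-k_1<B$. Since $Y$ is a factor of $D$, this contradicts (d).

Line 8 need not store the names it reads. It keeps their number and the least candidate for $k$ consistent with them. These two integers specify the names as a factor of $Y$, so the candidate can be updated after each new name.

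After line 8, we know exactly which prefix of $Y$ has been consumed. Line 9 continues counting cells, and keeps the set of letters $b$ for which $\sigma^s(b)$ is consistent with their names. It stops when one such string is complete. None of these strings is a prefix of another, so it stops at the correct place.

**Cost of the calls.** For each suspended call, we store only its task and its depth. This takes $O(d\log j)$ bits in all. The active call needs a number of integers of size $O(B)$ which does not depend on $d$. Children are computed as in Section 5.2, and letters of $\sigma^s(b)$ are computed in space $O(s)=O(\log B+1)$.

All this fits on a simulated tape with $O(\log B)+O(\log^2 j)$ bits, where the first implied constant is **independent of $d$**. In particular, the number of counters does not depend on $d$. Together with (5), this shows that one call takes at most $B^{c}\,2^{O(\log^2j)}$ instructions, excluding its subcalls and the operations of Lemma 6. The exponent $c$ is independent of $d$.

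Stage $j$ first brings the ruler to the beginning of a $ds$-cell. It then calls $\mathrm{VISIT}(\mathrm{block}(b,j),d,0)$ for the successive letters $b$ of $\varphi(w)$. There are $O(B^d)$ calls in all, and they cost at most
$$\rho^{\,j(d+c)/(d+1)+o(j)}$$
instructions. Since $\rho<\Lambda$, we can fix $d$ so that $\rho^{(d+c)/(d+1)}<\Lambda$.

**Supplying the ruler.** By Lemma 6, the stage consumes
$$O(\theta^{ds})=O(B^d)\le\mu^{\,jd/(d+1)+o(j)}$$
letters of $D$. The number of instructions spent in that lemma obeys the same bound. Put
$$j'=\left\lfloor\frac{2d+1}{2d+2}\,j\right\rfloor.$$
By (a), for large $j$ a single occurrence of $\psi_{j'}(a)$ supplies enough letters. By (1), running $T$ over it costs at most $\Lambda^{j'+o(j)}$ instructions.

Such an occurrence lies in $\psi_j(w)$, the output of the preceding stage. Write $w=w'aw''$ and $\varphi(a)=paq$. From the beginning of $\psi_j(w)$, the occurrence is reached by skipping
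$$\psi_j(w')\,\psi_{j-1}(p)\cdots\psi_{j'}(p),$$
which takes $O(j)$ loads and skips. The ninth and tenth readers serve as the ruler in alternate stages. At the start of a stage the idle one catches up, and is then correctly placed for the next stage.

Each of these costs satisfies (3). The program is therefore economical, and Theorem 1 applies. □

**Corollary 1.** *There is an absolute constant $k$ such that the set of prefixes of any morphic word is recognized by a one-way deterministic sensing automaton with $k$ heads.*

*Proof.* We argue as in [14, Theorem 4]. Suppose that the predictor of Theorem 3 is correct on $\alpha$ beyond position $n_0$. Simulate it, checking the first $n_0$ symbols against a stored copy and each later symbol against the guess. Accept if the end of the input is reached before any check fails. □

## 6 Conclusion

We have shown that one fixed multihead automaton can learn every word generated by a morphism and a coding, although it cannot write or move backward. We made no attempt to minimize its number of heads, and the least possible number remains to be found. We also do not know whether all morphic words, or even all automatic sequences, can be mastered without sensing. Finally, our predictor enumerates programs, and may make very many mistakes before it settles. It would be interesting to know whether a fixed automaton can achieve a mistake bound polynomial in the size of the morphism.

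## A Copying in the fastest components

This appendix proves Lemma 3. One subsequence will cover almost everything, in a suitable measure, and a second will cover the remainder.

Let $\Gamma$ be the set of letters reached from $C$. A **node** of depth $t$ is an occurrence of a letter in $\varphi^t(v)$. If $\varphi^t(v)=ycy'$, the displayed node has the closed **span**
$$[\Lambda^{-t}m(y),\ \Lambda^{-t}m(yc)]\subseteq[0,m(v)],$$
which may be a single point. The span of a node contains the spans of its descendants. Let $S=3\Lambda\max_b m(b)$. We have the following property.

**(∗)** *For $t\ge1$, every open subinterval of $[0,m(v)]$ of length $S\Lambda^{-t}$ contains, for each $c\in\Gamma$, the span of a node of depth $t$ with letter $c$.*

Indeed, the interval contains the span of a node of depth $t-1$ with a letter of $C$. The image of that letter contains all of $\Gamma$.

A **term** is a pair $(b,t)$ with $b\in\Gamma$ and $t\ge1$. To **expand** it is to replace it by the terms $(c,t+1)$, for the successive letters $c$ of $\varphi(b)$.

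Let $I\subseteq[0,m(v)]$ be an open interval. A **placement** of $(b,t)$ in $I$ consists of a list obtained from $(b,t)$ by finitely many expansions, together with an assignment of nodes to some of its terms. A term $(c,k)$ may only be assigned a node with letter $c$ and depth $k$. The assigned spans must lie in $I$, be pairwise disjoint, and occur in the order of the list.

The **loss** of a placement is the sum of $\Lambda^{-k}$ over its unassigned terms $(c,k)$. Let $L(b,t,I)$ be the infimum of the losses. Assigning nothing shows that $L(b,t,I)\le\Lambda^{-t}$.

**Lemma 7.** *If $|I|>\Lambda^{-t}m(b)$, then $L(b,t,I)=0$.*

*Proof.* Assume the claim for all letters below $b$. These letters lie outside $C$, and so have $m$-weight zero. If $b$ is not recursive, expand it and divide $I$ equally among the resulting terms.

Otherwise $b$ lies in a component $E$, with weight $\pi$ and rate at most $\Lambda$. Fix $\varepsilon>0$. Let $F$ be the supremum of
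$$\Lambda^tL(b,t,I)/\pi(b)$$
over all $b\in E$, $t\ge1$ and $I$ such that $|I|>\Lambda^{-t}(m(b)+\varepsilon\pi(b))$. Take $F=0$ if there is no such triple. This supremum is finite. It suffices to prove $F=0$ for every $\varepsilon$.

Take such a triple, and choose $s\ge1$ with
$$\Lambda^{t+s}|I|>\Lambda^s(m(b)+\varepsilon\pi(b))+S+2.$$
Measure positions from the left end of $I$, in units of $\Lambda^{-t-s}$. Write $\varphi^s(b)=c_1\cdots c_n$, and put
$$y_0=0,\qquad y_i=y_{i-1}+m(c_i)+\varepsilon\pi(c_i)+1/n.$$
Since $\pi(\varphi^s(b))\le\Lambda^s\pi(b)$, the point $y_n+S+1$ lies in $I$. Choose $x$ uniformly at random in $[0,S+1]$, and allot the interval $(x+y_{i-1},x+y_i)$ to the term $(c_i,t+s)$.

Suppose $c_i\in E$. By (∗), some node of depth $t+s$ with letter $c_i$ has its span $[z,z+m(c_i)]$ inside $(y_{i-1}+1,\ y_{i-1}+S+1)$. Put $\gamma=\min(1,\varepsilon\min_{c\in E}\pi(c))$. This span lies in the allotted interval whenever
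$$z-\gamma<x+y_{i-1}<z.$$
That event has probability $\eta=\gamma/(S+1)$, which does not depend on the triple.

Hence, for some $x$, we can assign nodes to terms carrying at least a fraction $\eta$ of the total $\pi$-weight. Place every remaining term within its allotted interval. If $c_i\notin E$, the infimum of its losses is zero by induction. If $c_i\in E$, it is at most $\Lambda^{-t-s}F\pi(c_i)$. Therefore
$$L(b,t,I)\le(1-\eta)F\,\Lambda^{-t-s}\pi(\varphi^s(b))\le(1-\eta)F\,\Lambda^{-t}\pi(b).$$
Taking the supremum gives $F\le(1-\eta)F$, so $F=0$. □

*Proof of Lemma 3.* Consider the terms $(c,1)$, for the successive letters $c$ of $\varphi(u)$. Since $m(u)<m(v)$, we can allot them consecutive disjoint open subintervals of $[0,m(v)]$, of lengths greater than $\Lambda^{-1}m(c)$. By Lemma 7, they have placements with total loss less than $m(v)/S$.

Now allot to the unassigned terms $(c,k)$, in order, a new family of consecutive open intervals of lengths $S\Lambda^{-k}$. These fit in $[0,m(v)]$. By (∗), each contains the span of a node with the required letter and depth.

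We have split the terms into two classes, each assigned in order to nodes with disjoint spans. For any $t$ at least as large as all their depths, expand the terms and the nodes to depth $t$. This splits $\varphi^t(u)$ into two subsequences of $\varphi^t(v)$. □

## B Construction of rulers

This appendix proves Lemma 5. We first find a string whose occurrences mark the aperiodic structure. We then record the distances between these marks, and finally pass to a derived word.

Put $W_k=\psi_k(a)$. By (N2), $W_{k+1}$ contains two disjoint copies of $W_k$. Thus an infinite word containing every $W_k$ contains each of them infinitely often. Such a word cannot be ultimately periodic, because $a$ is not flat.

Write $\varphi(a)=paq$, with $a$ occurring in $q$, and let
$$\beta=\tau\big(a\,q\,\varphi(q)\,\varphi^2(q)\cdots\big).$$
This word is morphic, as one sees by adding a new initial letter. Its factors are exactly the factors of the strings $W_k$.

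### B.1 Choosing a marker

Call a set of strings **thin** if some $W_k$ occurs in none of them. Finite unions of thin sets are thin. So are products of two thin sets: if $W_k$ occurs in neither $x$ nor $y$, then $W_{k+1}$ does not occur in $xy$. Call a letter $b$ thin if $\{\psi_i(b):i\ge0\}$ is thin.

**Lemma 8.** *If $y$ is a string of thin letters, then the sets $\{\psi_0(y)\cdots\psi_i(y):i\ge0\}$ and $\{\psi_i(y)\cdots\psi_0(y):i\ge0\}$ are thin.*

*Proof.* Suppose that the first set is not thin. Then $\xi=\psi_0(y)\psi_1(y)\cdots$ contains each $W_k$ infinitely often. If the lengths $|\varphi^i(y)|$ are bounded, then $\xi$ is ultimately periodic, which is impossible. Otherwise these lengths tend to infinity, so each $W_k$ occurs in some $\psi_i(y)\psi_{i+1}(y)$. But these strings form a thin set. The second set is treated symmetrically. □

The letter $a$ is not thin. Among $a$ and the letters below it, choose a nonthin letter $e$ such that all letters below $e$ are thin. Then $e$ is recursive, since otherwise closure under products would make it thin. Let $E$ be its component. The factors of the strings $\psi_n(e)$ are exactly the factors of $\beta$.

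Call a string **$E$-free** if it has no letter of $E$. For $b\in E$, let $f(b)$ and $l(b)$ be the first and last letters of $E$ in $\varphi(b)$. Let $\mathrm{pre}(b)$ and $\mathrm{suf}(b)$ be the longest $E$-free prefix and suffix of $\varphi(b)$. By (N3), for $i\ge1$ the longest $E$-free prefix of $\varphi^i(b)$ is
$$\varphi^{i-1}(\mathrm{pre}(b))\ \varphi^{i-2}(\mathrm{pre}(f(b)))\cdots\mathrm{pre}(f(b)). \tag{6}$$
There is a symmetric formula for the suffix.

Consider a factor $byc$ of the image of a letter of $E$, where $b,c\in E$ and $y$ is $E$-free. Its $i$th **gap** $G_i$ is the part of $\varphi^i(byc)$ strictly between the last $E$-letter of $\varphi^i(b)$ and the first $E$-letter of $\varphi^i(c)$. There are finitely many such families of gaps. The string between two consecutive $E$-letters of $\varphi^n(e)$ is always a gap, as one sees by taking their last common ancestor.

By (6) and Lemma 8, the codings of all $E$-free factors of the strings $\varphi^n(e)$ therefore form a thin set. Fix a **marker** $u=W_{k_0}$ which occurs in none of them. Every occurrence of $u$ in $\psi_n(e)$ covers a position holding an $E$-letter of $\varphi^n(e)$. The number of these occurrences is unbounded, so $E$ has rate greater than 1.

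**Lemma 9.** *For each $k$, the coding of any factor of any $\varphi^n(e)$ with sufficiently many $E$-letters contains $W_k$. Consequently, every factor of $\beta$ with sufficiently many occurrences of $u$ contains $W_k$.*

*Proof.* Choose $t$ such that $W_k$ occurs in $\psi_t(b)$ for every $b\in E$. A factor with sufficiently many $E$-letters requires $n\ge t$. In the decomposition of $\varphi^n(e)$ into images under $\varphi^t$, it meets at least three images of $E$-letters, and so contains one of them entirely. For the second claim, each occurrence of $u$ covers an $E$-letter, and each position is covered by at most $|u|$ occurrences. □

### B.2 A uniformly recurrent image

For $M\ge1$, let $T_M$ be the transducer which outputs one letter for each $u$-piece of its input. This letter records the length of the piece modulo $M$, together with its first $M$ symbols, or the whole piece if it is shorter.

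**Lemma 10.** *For some $M$, the word $z=T_M(\beta)$ is morphic, uniformly recurrent and aperiodic.*

*Proof.* For every $M$, the word $z$ is morphic by (F1). Every factor of $z$ occurs in some $T_M(W_k)$, so $z$ is uniformly recurrent by Lemma 9. In particular, if $z$ is ultimately periodic, then it is purely periodic.

If the $u$-pieces of $\beta$ have bounded length, take $M$ above that bound. Each letter of $z$ then determines its piece. So $z$ is aperiodic because $\beta$ is.

Suppose that the pieces have unbounded length. Then $\beta$ has arbitrarily long factors without $u$. By Lemma 9, the strings $\varphi^n(e)$ have arbitrarily long $E$-free factors. Each of these occurs inside a gap, since $\varphi^{n+2}(e)$ contains at least four disjoint copies of $\varphi^n(e)$. We may thus fix $byc$ whose gaps $G_i$ have unbounded length.

For $i\ge1$, (N3) gives
$$G_{i+1}=\mathrm{suf}(l(b))\ \varphi(G_i)\ \mathrm{pre}(f(c)). \tag{7}$$
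Hence $|G_i|\to\infty$. Once $|G_i|\ge|u|$, the first and last $|u|$ letters of $G_i$ determine those of $G_{i+1}$. Restrict $i$ to an infinite arithmetic progression on which these two end strings are constant.

Write $c'=f(c)$ and $\varphi(c')=\mathrm{pre}(c')\,c'\,y'$. By (N2), $y'$ contains an $E$-letter. In $\varphi^i(byc)$, the gap $G_i$ is followed by
$$c'\,y'\,\varphi(y')\cdots\varphi^{i-2}(y').$$
These are longer and longer prefixes of one infinite word, whose coding contains $u$ infinitely often by Lemma 9. Symmetrically, $G_i$ is preceded by longer and longer suffixes of one left-infinite word with the same property.

There is no occurrence of $u$ inside $\tau(G_i)$. For large $i$ in our progression, the last occurrence beginning before the gap lies at a fixed offset from its left end. Likewise, the first occurrence ending after the gap lies at a fixed offset from its right end. Thus $\beta$ has a piece of length $|G_i|+\kappa$, for a constant $\kappa$. This piece is followed by longer and longer prefixes of a fixed sequence of pieces.

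In a word with period $P$, any $P$ consecutive letters determine the preceding letter. So if $T_M(\beta)$ is periodic, then $|G_i|\bmod M$ is eventually constant along the progression. The progression does not depend on $M$, and we now choose $M$ so that this fails.

By (7), the vector of letter counts of $G_i$, extended by a coordinate 1, is multiplied by a fixed integer matrix at each step of the progression. Apply the Cayley–Hamilton theorem and discard finitely many terms. The remaining lengths satisfy a monic integer linear recurrence with nonzero constant coefficient.

Choose a prime $M$ which divides neither that coefficient nor the difference of some two unequal remaining lengths. Modulo $M$ the recurrence is reversible, so the sequence is purely periodic. It is not constant, and hence not eventually constant. For this $M$, the word $z$ is aperiodic. □

### B.3 A self-similar derived word

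*Proof of Lemma 5.* Let $z_0=z$ be the word of Lemma 10. Suppose that $z_n$ is morphic, uniformly recurrent and aperiodic. Some nonempty factor of $z_n$ is always followed by the same letter, since otherwise the number of factors would grow exponentially, contrary to (F3). Let $v_n$ be a prefix of $z_n$ ending with such a factor, and put $z_{n+1}=D_{v_n}(z_n)$. This word is morphic by (F1), uniformly recurrent by (F2), and aperiodic because $z_n$ is.

By (F2), each $z_n$ with $n\ge1$ is a derived word of $z$. By (F3), we have $z_n=z_{n'}$ for some $1\le n<n'$. Put $D=z_n$. Applying (F2) again gives $D=D_v(D)$, for a prefix $v$ which ends with $v_n$.

Let $\sigma$ send each letter of $D$ to the $v$-piece which it numbers. Then (b) holds. Since $v$ is always followed by the same letter, (c) holds as well. Property (d) follows from (F3).

The word $D$ has at least two letters, so (c) implies $|\sigma(b)|\ge2$ for every $b$. Each $\sigma^k(b)$ is therefore a factor of $D$ of length at least $2^k$. By uniform recurrence, it contains all letters when $k$ is large. Hence $\sigma$ is primitive.

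Finally, write $D=D_{v'}(z)$. Let $T$ be $T_M$ followed by the transducer which outputs the numbers of the $v'$-pieces of its input. The string $W_i$ contains $\Omega(\mu^i)$ occurrences of $u$, since there is one for each $a$ in $\varphi^{i-k_0}(a)$. Thus $T_M(W_i)$ is a factor of $z$ of length $\Omega(\mu^i)$. The $v'$-pieces of $z$ have bounded length, so $T(W_i)$ is a factor of $D$ of length $\Omega(\mu^i)$. This proves (a). □
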